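\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Hyperplanes that miss an isotropic convex body]{Counting almost orthogonal hyperplanes that miss an isotropic convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For $t\geq 2$ we ask how many hyperplanes at distance $tL_K$ from the origin can miss a symmetric isotropic convex body $K\subseteq\R^d$, if their unit normals have pairwise inner products at most $\e$ in absolute value. For $\e\le c/t^2$ and $d$ large in terms of $t$ and $\e$, the answer is $d\exp(t^2/2+\Theta(\e t^4)+O(\log t))$. Without symmetry, $\e t^4$ is replaced by $\sqrt{\e}\,t^3$. For $t\ge3$ and $\e\ge 6/t^2$ the number grows at least quadratically in $d$. The upper bounds also count hyperplanes with small sections. They use the recent solution of the Kannan--Lov\'asz--Simonovits conjecture.
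\end{abstract}

\section{Introduction}

Lower bounds on central sections of convex bodies are the subject of Bourgain's slicing problem, now a theorem of Klartag and Lehec \cite{KL25}. Sharp bounds for sections away from the center have been studied only recently.

A convex body $K\subseteq\R^d$ is isotropic if it has volume $1$, barycenter $0$ and covariance matrix $L_K^2I$. It is symmetric if $K=-K$. For a unit vector $\theta$ we write
\[
H_{\theta,t}=\{x\in\R^d:\ \scal{x}{\theta}=tL_K\}.
\]
For symmetric $K$ and $0\le t\le\sqrt3$, Melbourne, Tkocz and Wyczesany \cite{MTW26} proved that $L_K\vol_{d-1}(K\cap H_{\theta,t})\ge 2^{-1/2}e^{-\sqrt6}$. Jakimiuk, Murawski and Nayar \cite{JMN26} then found the asymptotically sharp bound for each $t$ in this range. Both results stop at $\sqrt3$, because the facets of the cube lie at that distance. Beyond it a hyperplane may miss the body, and we ask how many hyperplanes can do so.

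Missing $K$ is an open condition, so the directions to be counted must be separated. We call unit vectors $\theta_1,\ldots,\theta_N$ \emph{$\e$-orthogonal} if $|\scal{\theta_i}{\theta_j}|\le\e$ for $i\ne j$. For fixed $\e>0$, such a family can have size exponential in $d$.

\begin{theorem}\label{thm:slice}
There are universal constants $0<c<1<C$ with the following property. Let $t\ge2$ and $\e>0$. Consider either the class of symmetric isotropic convex bodies, with $\kappa=\e t^4$, or the class of all isotropic convex bodies, with $\kappa=\sqrt\e\,t^3$.
\begin{enumerate}[(a)]
\item If $\e\le c/t^2$, then for every $K\subseteq\R^d$ in the class, all but at most $d\,t^Ce^{t^2/2+C\kappa}$ members $\theta$ of any $\e$-orthogonal family satisfy
\[
\vol_{d-1}(K\cap H_{\theta,t})\ge L_K^{-1}\,t^{-C}e^{-t^2/2-C\kappa}.
\]
\item If $\e\le c/t^2$ and $d\ge d_0(t,\e)$, then there are a body $K\subseteq\R^d$ in the class and at least $d\,t^{-C}e^{t^2/2+c\kappa}$ $\e$-orthogonal vectors $\theta$ with $K\cap H_{\theta,t}=\emptyset$.
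\item If $t\ge3$, $\e\ge6/t^2$ and $d\ge t^4$, then for the cube $K=[-\frac12,\frac12]^d$ there are at least $4d^2/t^4$ $\e$-orthogonal vectors $\theta$ with $K\cap H_{\theta,t}=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $N$ be the largest possible number of $\e$-orthogonal directions with empty sections. Under the assumptions of (b),
\[
\frac{t^2}2+c\kappa-C\log t\ \le\ \log\frac Nd\ \le\ \frac{t^2}2+C\kappa+C\log t .
\]
Thus we obtain the exact leading term and the order of its correction, which is different with and without symmetry. By (c), the threshold at which $N$ ceases to be linear in $d$ has order $\e\asymp t^{-2}$. We do not determine the best constants, or the growth of $N$ above the threshold.
\end{remark}

The closest earlier results concern the central limit theorem for convex bodies \cite{K07}. Tail-sensitive versions are due to Sodin \cite{So07} and to Eldan and Klartag \cite{EK08}; see \cite{K26} for recent rates. These bound the spherical measure of the exceptional directions, which does not limit their number to a power of $d$. Specific Gaussian directions were identified for bodies with reflection symmetries in \cite{MM07,K09}. Estimates of the mean norm, for which see \cite{Bi26}, do give a count through Sudakov's inequality. However, already for the cube that count is $d^{Ct^2}$.

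Theorem \ref{thm:slice} is a statement about large deviations. An additive normal approximation detects a section of size $e^{-t^2/2}$ only when its error is below that size. Yet in large dimension the cube has about $\e^2d^2$ $\e$-orthogonal directions whose marginals have fourth cumulant of order $\e$, and $\e$ may be as large as $c/t^2$. The term $\kappa$ is the analogue of Cram\'er's correction for sums of $1/\e$ independent variables.

Let $X$ be uniform on $L_K^{-1}K$. It is isotropic, meaning that it has mean $0$ and covariance $I$, and the density of $\scal X\theta$ at $t$ is $L_K\vol_{d-1}(K\cap H_{\theta,t})$. The Kannan--Lov\'asz--Simonovits conjecture, proved in the preprints \cite{BK26,BKL26,SZ26}, gives a universal constant $\lambda\ge1$ such that
\begin{equation}\label{eq:P}
\var g(X)\le\lambda\,\E|\nabla g(X)|^2\qquad\text{for all smooth } g.
\end{equation}
Only part (a) uses this theorem, and its constants depend only on $\lambda$. Throughout, $G$ denotes a standard Gaussian variable, and we put
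\[
p=4\ \text{ in the symmetric case},\qquad p=3\ \text{ in the general case}.
\]
Then $\kappa=\e^{(p-2)/2}t^p$, and $\kappa\le t^2\sqrt{\e t^2}$ whenever $\e t^2\le1$. We derive (a) from the following estimate of relative errors, which does not require convexity.

\begin{theorem}\label{thm:main}
Let $X$ be a bounded isotropic random vector in $\R^d$ satisfying \eqref{eq:P}. Let $p=3$, or let $p=4$ and $X$ be symmetric. Let $h:\R\to(0,\infty)$ be a smooth function with
\[
\sup h\le R\inf h,\qquad |h^{(k)}|\le\Lambda^kh\quad(1\le k\le4).
\]
If $0<\e\le1$ and $2\lambda\Lambda^2\e\le1$, then for all $\e$-orthogonal $\theta_1,\ldots,\theta_N$ we have
\[
\frac1N\sum_{j=1}^N\left|\log\frac{\E h(\scal X{\theta_j})}{\E h(G)}\right|\le\lambda^{(p-1)/2}\Lambda^p\sqrt{2\e^{p-2}+\frac{2Rd}N}.
\]
\end{theorem}

\noindent The essential point is that $R$, which will be about $e^{t^2/2}$, does not multiply the term containing $\e$.

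Section \ref{sec:sharp} contains the examples that prove parts (b) and (c) of Theorem \ref{thm:slice}. Section \ref{sec:reduction} reduces part (a) to Theorem \ref{thm:main}, which is proved in Section \ref{sec:proof}.

\section{Extremal examples}\label{sec:sharp}

In this section $s=t-1/t$, and $t_0$ is a sufficiently large universal constant. Equip a convex body $P\subseteq\R^n$ with the uniform probability measure. We call linear functionals $Y_1,\ldots,Y_N$ \emph{admissible} for $P$ if their pairwise correlations are at most $\e$ in absolute value and
\[
\max_PY_j-\E Y_j<t\sqrt{\var Y_j}\qquad\text{for all }j.
\]

\begin{lemma}\label{lem:product}
Suppose $P\subseteq\R^n$ has $N$ admissible functionals, and let $d\ge n$. Then there are an isotropic body $K\subseteq\R^d$, symmetric if $P$ is, and at least $dN/(2n)$ $\e$-orthogonal vectors $\theta$ with $K\cap H_{\theta,t}=\emptyset$.
\end{lemma}

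\begin{proof}
Take the product of $\lfloor d/n\rfloor$ copies of $P$ and of a cube in the remaining coordinates. Functionals on different factors are independent, so the product has $N\lfloor d/n\rfloor\ge dN/(2n)$ admissible functionals. Let $K$ be its isotropic affine image. Each variable $(Y_j-\E Y_j)/\sqrt{\var Y_j}$ becomes $\scal X{\theta_j}$ for a unit vector $\theta_j$, and correlations become inner products.
\end{proof}

The first example gives the leading term. It uses Gold's sequences \cite{G68} and, as in Gluskin's volume estimates \cite{Gl89}, \v{S}id\'ak's inequality \cite{S67}. The latter says that the standard Gaussian measure $\gamma_n$ of an intersection of symmetric slabs is at least the product of their measures.

\begin{lemma}\label{lem:gauss}
Let $t\ge t_0$ and $\e>0$. For some $n$, there is a symmetric polytope in $\R^n$ with $kn$ admissible functionals, where $k=\lfloor t^{-4}e^{t^2/2}/24\rfloor$.
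\end{lemma}

\begin{proof}
Let $n\ge\max(k,4/\e^2)$ be a power of $2$. Index the coordinates by the field $\mathbb F_n$, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For $a\in\mathbb F_n$ and $b$ in a fixed $k$-element subset of $\mathbb F_n$, put
\[
\theta_{a,b}=n^{-1/2}\big(\chi(ax+bx^3)\big)_{x\in\mathbb F_n}.
\]
For fixed $b$ these vectors form an orthonormal basis. For $b\ne0$ we have
\[
\Big(\sum_x\chi(ax+bx^3)\Big)^2=\sum_u\chi(au+bu^3)\sum_x\chi\big((bu+b^2u^4)x^2\big)\le4n,
\]
since the inner sum vanishes for all but at most four $u$. Hence the whole family is $\e$-orthogonal.

Let $P=\{y:\ |\scal y{\theta_{a,b}}|\le s\text{ for all }a,b\}$. The maps $y(x)\mapsto\chi(ux)y(x)$ and $y(x)\mapsto y(x+u)$ permute each basis up to signs, so they preserve $P$. A matrix commuting with the former maps is diagonal, and if it also commutes with the latter, it is scalar. Thus $P$ has covariance $\sigma^2I$, and it remains to show that $s<t\sigma$.

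Put $q=\PP(|G|>s)\le2e^{-s^2/2}\le6e^{-t^2/2}$, so that $kq\le t^{-4}/4$. By \v{S}id\'ak's inequality,
\[
\gamma_n(P)\ge(1-q)^{kn}>e^{-2kqn}\ge e^{-nt^{-4}/2}.
\]
Let $n\tau^2$ be the mean of $|y|^2$ under $\gamma_n$ conditioned on $P$. This measure has relative entropy $-\log\gamma_n(P)$ with respect to $\gamma_n$. Since Gaussian measures maximize entropy for a given second moment,
\[
-\log\gamma_n(P)\ge\frac n2(\tau^2-1-\log\tau^2)\ge\frac n2(1-\tau)^2.
\]
Therefore $\tau>1-t^{-2}=s/t$. Finally $\sigma\ge\tau$, because $|y|^2$ and $e^{-|y|^2/2}$ are negatively correlated under the uniform measure on $P$.
\end{proof}

The remaining examples use the following design. For a prime $\ell\ge r$, call the sets
\[
S_{a,b}=\{(i,a+bi):1\le i\le r\}\subseteq\{1,\ldots,r\}\times\mathbb Z_\ell,\qquad a,b\in\mathbb Z_\ell,
\]
\emph{lines}. Two lines with different parameters share at most one point.

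We also need the Lov\'asz local lemma in the form given in \cite{HSS11}. Consider finitely many events determined by independent variables. Suppose that each has probability at most $q$ and shares variables with at most $D$ others, and that $q\le x(1-x)^D$ for some $x\in(0,1)$. Then the event $\mathcal G$ that none of them occurs has positive probability. Moreover, $\PP(E\,|\,\mathcal G)\le(1-x)^{-m}\PP(E)$ for every event $E$ sharing variables with at most $m$ of them.

\begin{lemma}\label{lem:sparse}
Let $t\ge t_0$ and $t^{-6}\le\e\le c/t^2$. For some $n$, there is a polytope in $\R^n$, symmetric if $p=4$, with at least $n\,t^{-C}e^{t^2/2+c\kappa}$ admissible functionals.
\end{lemma}

\begin{proof}
If $p=4$, let $Q=[-\sqrt3,\sqrt3]^2$. If $p=3$, let $Q$ be the triangle with vertices $(-2\sqrt2,0)$ and $(\sqrt2,\pm1)$. The first coordinate $U$ of a uniform point of $Q$ has mean $0$ and variance $1$, and $|U|\le3$. Its first nonzero cumulant after the variance has order $p$ and is negative: it equals $-6/5$ and $-2\sqrt2/5$, respectively. So for some universal $c_0>0$,
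\[
\log\E e^{zU}\le z^2/2-c_0z^p\qquad(0\le z\le c_0).
\]
Let $r=\lceil2/\e\rceil$, so that $2t^2/c\le r\le3/\e\le3t^6$. Put
\[
q=6e^{-t^2/2-c_0\kappa/48},\qquad k=\left\lfloor\frac1{800r^3q}\right\rfloor\ge1.
\]
Choose a prime $\ell\ge\max(r,k)$ and keep the $k\ell$ lines $S_{a,b}$ with $1\le b\le k$. Every point lies on exactly $k$ of them.

Consider the uniform measure on $Q^{r\ell}\subseteq\R^n$, where $n=2r\ell$ and the factors are indexed by the points of the design. Let $U_i$ be the first coordinate of the factor $i$. For each retained line $S$ put $Y_S=r^{-1/2}\sum_{i\in S}U_i$. Let $A_S$ be the event $\{Y_S>s\}$ if $p=3$, and $\{|Y_S|>s\}$ if $p=4$. For small $c$ we have $z=s/\sqrt r\le c_0$, so Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\PP(A_S)\le2\exp\big(-s^2/2-c_0s^pr^{1-p/2}\big)\le q.
\end{equation}
Here we used $s^2/2\ge t^2/2-1$, $s\ge t/2$ and $r\le 3/\e$.

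Let $P$ be the polytope on which no $A_S$ occurs. The local lemma applies with $D=rk$ and $x=2q$. With $\delta=1/(100r^2)$, every event $E$ depending on at most $2r$ factors satisfies
\[
\PP(E\,|\,P)\le\frac{\PP(E)}{1-4qrk}\le\PP(E)+\delta.
\]
Thus conditioning on $P$ changes the joint law of any two of the $Y_S$ by at most $\delta$ in total variation. Since $|Y_S|\le3\sqrt r$, their means change by at most $6\sqrt r\,\delta\le1/r$. Their variances and covariances change by at most $18r\delta+36r\delta^2\le1/(5r)$.

Before conditioning, the variances were $1$ and the covariances were $0$ or $1/r$. So on $P$ the correlations are at most $2/r\le\e$ in absolute value. As $r\ge2t^2$, on $P$ we also have
\[
\max_PY_S-\E Y_S\le t-\frac1t+\frac1r<t\Big(1-\frac1{5r}\Big)\le t\sqrt{\var Y_S}.
\]
Hence the $k\ell$ functionals $Y_S$ are admissible. Finally, $k\ell/n=k/(2r)\ge(3200r^4q)^{-1}$, which gives the claim because $r\le 3t^6$.
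\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}(b)]
If $2\le t<t_0$, then $t^{-C}e^{t^2/2+c\kappa}\le1$ for large $C$, and the coordinate directions of the cube suffice. Let $t\ge t_0$. If $\e\le t^{-6}$, then $\kappa\le1$ and we use Lemma \ref{lem:gauss}. Otherwise we use Lemma \ref{lem:sparse}. In both cases Lemma \ref{lem:product} gives the result, after increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}(c)]
Let $r=\lfloor t^2/4\rfloor\ge t^2/6$. Choose a prime $\ell\in[d/(2r),d/r]$, and note that $\ell\ge r$. Identify the points of the design with $r\ell$ of the coordinates. The vectors $r^{-1/2}\mathbf 1_S$, taken over all $\ell^2\ge4d^2/t^4$ lines, are $(1/r)$-orthogonal. In each of these directions the support function of the cube equals $\sqrt r/2=\sqrt{3r}\,L_K<tL_K$.
\end{proof}

\begin{remark}
The term $\kappa$ is also needed in the volume bound of part (a). Take $p=4$, $\e\le c/t^2$, $r=\lceil2/\e\rceil$ and $d\ge2r^2$. The last construction gives at least $d^2/(4r^2)$ $\e$-orthogonal directions for the cube. Their marginal densities are non-increasing on $[0,\infty)$, so by \eqref{eq:chernoff} their values at $t$ are at most $6te^{-t^2/2-c_0\kappa/48}$.
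\end{remark}

\section{Reduction scheme}\label{sec:reduction}

We now deduce Theorem \ref{thm:slice}(a) from Theorem \ref{thm:main}. The first step passes from sections to tails.

\begin{lemma}\label{lem:hazard}
Let $Y$ have mean $0$, variance $1$ and a log-concave density $f$. Then $f(t)\ge\frac14\PP(Y>t)$ for $t\ge2$.
\end{lemma}

\begin{proof}
The function $\bar F(y)=\PP(Y>y)$ is log-concave, and we may assume that $\bar F(t)>0$. By concavity and Chebyshev's inequality,
\[
\frac{f(t)}{\bar F(t)}=-(\log\bar F)'(t)\ge\frac14\log\frac{\bar F(-2)}{\bar F(2)}\ge\frac{\log3}4.\qedhere
\]
\end{proof}

A function allowed in Theorem \ref{thm:main} cannot vanish, so we detect the tail by comparing two translates of one function. Let $\psi(y)=(1+e^{-y})^{-1}$. With $x=1-2\psi\in(-1,1)$, its first four derivatives are $\psi(1-\psi)$ multiplied by $1$, $x$, $(3x^2-1)/2$ and $3x^3-2x$. Hence $|\psi^{(k)}|\le\psi$ for $k\le4$.

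Put $A=4^4\lambda^{3/2}$ and $c_1=(12A)^{-2}$. Choose $t_1\ge3$ such that $12A\log t\le t^2$ for all $t\ge t_1$.

\begin{lemma}\label{lem:tail}
Let $X$ and $p$ be as in Theorem \ref{thm:main}, and let $t\ge t_1$ and $\e\le c_1/t^2$. Put
\[
\Delta=3A(\kappa+\log t),\qquad\eta=e^{-t^2/2-7\Delta}.
\]
Then every $\e$-orthogonal family of size $N\ge2t^8d/\eta$ contains a vector $\theta$ with $\PP(\scal X\theta>t)\ge\eta$.
\end{lemma}

\begin{proof}
Our assumptions give $\Delta\le t^2/2$, so $w=2\Delta/t\le t$. Define
\[
h_1(y)=\eta+\psi\big(4t(y-t-w)\big),\qquad h_2(y)=\eta+\psi\big(4t(y-t)\big).
\]
Theorem \ref{thm:main} applies to both functions with $\Lambda=4t$ and $R=2/\eta$. Its right-hand side is at most
\[
At^p\sqrt{2\e^{p-2}+2t^{-8}}\le\sqrt2A(\kappa+1)\le\Delta/2.
\]
Adding the two estimates, we find a member $\theta$ of the family such that $Y=\scal X\theta$ satisfies
\[
\E h_1(Y)\ge e^{-\Delta}\E h_1(G),\qquad\E h_2(Y)\le e^\Delta\E h_2(G).
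\]

Write $m=e^{-t^2/2}$. Since $\psi(y)\le e^{y/4}$, we have $\E h_2(G)\le\eta+\E e^{t(G-t)}\le2m$. The standard lower bound on the Gaussian tail gives
\[
\E h_1(G)\ge\frac12\PP(G>t+w)\ge\frac{e^{-(t+w)^2/2}}{4\sqrt{2\pi}\,(t+w)}\ge\frac{me^{-2tw}}{8\sqrt{2\pi}\,t}\ge me^{-5\Delta}.
\]
Next, $e^y/2\le\psi(y)\le e^y$ for $y\le0$, and $4tw=8\Delta$. This yields the pointwise inequality
\[
h_1\le\mathbf 1_{(t,\infty)}+2e^{-8\Delta}h_2+\eta.
\]
Taking expectations and using $e^\Delta\ge6$, we conclude that
\[
\PP(Y>t)\ge me^{-6\Delta}-4me^{-7\Delta}-\eta=(e^\Delta-5)\eta\ge\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}(a)]
Let $X$ be uniform on $L_K^{-1}K$, and take $c\le4c_1/t_1^2$. Suppose first that $t\ge t_1$. Apply Lemma \ref{lem:tail} to the subfamily of those $\theta$ for which $\PP(\scal X\theta>t)<\eta$. It shows that this subfamily has fewer than $2t^8d/\eta$ members. The marginals of $X$ are log-concave, so Lemma \ref{lem:hazard} gives $L_K\vol_{d-1}(K\cap H_{\theta,t})\ge\eta/4$ for all the other $\theta$. This is the claim, as $\eta=t^{-21A}e^{-t^2/2-21A\kappa}$.

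If $2\le t<t_1$, then $\e\le c_1/t_1^2$. We apply Lemma \ref{lem:tail} with the parameters $t_1$ and $c_1/t_1^2$, use $\PP(Y>t)\ge\PP(Y>t_1)$, and argue in the same way. The resulting constants are universal and are absorbed by $t^C\ge2^C$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Tensors carry their Euclidean norm. The following lemma is a version of Fathi's higher-order Stein kernels \cite{F21}, which build on \cite{CFP19}. We include the short proof.

\begin{lemma}\label{lem:stein}
There is a linear map $T$ from $\R^d$ to square-integrable functions of $X$ with values in $(\R^d)^{\otimes(p-1)}$ such that $\E|Tv|^2\le\lambda^{p-1}|v|^2$ and, for all smooth $g$,
\[
\E\big[\scal Xvg(X)-\partial_vg(X)\big]=\E\scal{Tv}{\nabla^{p-1}g(X)}.
\]
\end{lemma}

\begin{proof}
The left-hand side vanishes on polynomials of degree at most $p-2$, by isotropy and, for $p=4$, by symmetry. Choose such a polynomial $g_0$ with $\E\nabla^k(g-g_0)(X)=0$ for $0\le k\le p-2$; its homogeneous parts are determined successively from the top degree. The left-hand side then equals $\E[\scal Xv(g-g_0)(X)]$. By the Cauchy--Schwarz inequality and $p-1$ applications of \eqref{eq:P}, its absolute value is at most
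\[
\lambda^{(p-1)/2}|v|\,\big(\E|\nabla^{p-1}g(X)|^2\big)^{1/2}.
\]
Let $Tv$ be the Riesz representative of this functional in the closure of the space of all $\nabla^{p-1}g$. It is unique, and hence linear in $v$.
\end{proof}

We use Gaussian interpolation. For $|x|\le1$ put
\[
h_k(x,y)=\E\,h^{(k)}\big(\scal yx+\sqrt{1-|x|^2}\,G\big),\qquad F(x)=\E h_0(x,X).
\]
Then $|h_k|\le\Lambda^kh_0$ for $k\le4$. The function $F$ is positive and continuous, with $F(0)=\E h(G)$ and $F(\theta_j)=\E h(\scal X{\theta_j})$. For $|x|<1$, Gaussian integration by parts and Lemma \ref{lem:stein} applied to $g=h_1(x,\cdot)$ give
\begin{equation}\label{eq:derivative}
\partial_vF(x)=\E\big[\scal Xvh_1(x,X)-\scal xvh_2(x,X)\big]=\E\big[h_p(x,X)\scal{Tv}{x^{\otimes(p-1)}}\big].
\end{equation}

The family $(\theta_j)$ may be distributed very unevenly. We therefore join each $\theta_j$ to the origin by a path that contracts the crowded directions first. Let
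\[
\rho=\sum_{j=1}^N\theta_j\otimes\theta_j,\qquad W=\rho+\frac NdI,\qquad B=e^{-sW/2}\quad(s>0).
\]
These matrices commute, $\tr W=2N$, and $B$ is a contraction. Put $u_j=B\theta_j$ and $x_j=B^2\theta_j$, suppressing the dependence on $s$. As $s$ runs from $0$ to $\infty$, the point $x_j$ moves from $\theta_j$ to $0$ inside the open unit ball. Hence
\begin{equation}\label{eq:path}
\sum_j\left|\log\frac{F(\theta_j)}{F(0)}\right|\le\int_0^\infty J(s)\,\dd s,\qquad J(s)=\sum_j\left|\frac{\dd}{\dd s}\log F(x_j)\right|.
\end{equation}

Fix $s>0$ and introduce
\[
\beta_j=\frac{h_0(x_j,X)}{F(x_j)},\qquad\Phi=\sum_j\beta_j\,u_j\otimes u_j .
\]
We have $\E\beta_j=1$ and $0<\beta_j\le R$, so $\E\beta_j^2\le R$. Since $|u_j|^2\le e^{-sN/d}$,
\[
\sum_j\E\beta_j^2|u_j|^4\le D(s):=RNe^{-2sN/d}.
\]
Orthogonality enters only through the next estimate. If $k\ge1$ and $\xi_j$ are random variables with $|\xi_j|\le\beta_j$, then
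\begin{equation}\label{eq:orth}
\E\Big|\sum_j\xi_j\,u_j\otimes u_j\otimes\theta_j^{\otimes k}\Big|^2=\E\sum_{i,j}\xi_i\xi_j\scal{u_i}{u_j}^2\scal{\theta_i}{\theta_j}^k\le D(s)+\e^k\,\E|\Phi|^2.
\end{equation}
To see this, separate the terms with $i=j$ and note that $|\Phi|^2=\sum_{i,j}\beta_i\beta_j\scal{u_i}{u_j}^2$.

Bounding $\E\beta_i\beta_j$ by $R$ for all pairs would be too wasteful. The next lemma shows that the pairs with $i\ne j$ behave on average as if they were independent. Its absorption step is modeled on the proof of exponential integrability from a Poincar\'e inequality, see \cite{BL97}.

\begin{lemma}\label{lem:absorb}
We have $\E|\Phi|^2\le2\tr(\rho^2e^{-2sW})+2\lambda\Lambda^2D(s)$.
\end{lemma}

\begin{proof}
Since $\E\Phi=B\rho B$, we have $|\E\Phi|^2=\tr(\rho^2e^{-2sW})$. The gradient of $\Phi$, as a function of $X$, is
\[
\nabla\Phi=\sum_j\frac{h_1(x_j,X)}{F(x_j)}\,u_j\otimes u_j\otimes B^2\theta_j.
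\]
Its coefficients are at most $\Lambda\beta_j$ in absolute value. Removing the contraction $I\otimes I\otimes B^2$ can only increase its norm. Thus \eqref{eq:P}, applied to each entry of $\Phi$, and \eqref{eq:orth} with $k=1$ give
\[
\E|\Phi|^2\le\tr(\rho^2e^{-2sW})+\lambda\Lambda^2\big(D(s)+\e\,\E|\Phi|^2\big).
\]
As $\lambda\Lambda^2\e\le\frac12$, the last term can be absorbed into the left-hand side.
\end{proof}

\begin{lemma}\label{lem:speed}
We have
\[
J(s)^2\le\lambda^{p-1}\Lambda^{2p}\,\tr(W^2e^{-sW})\,\big(2D(s)+2\e^{p-2}\tr(\rho^2e^{-2sW})\big).
\]
\end{lemma}

\begin{proof}
Note that $\frac{\dd}{\dd s}x_j=-WBu_j$. Put $\xi_j=\pm\Lambda^{-p}h_p(x_j,X)/F(x_j)$, so that $|\xi_j|\le\beta_j$. By \eqref{eq:derivative}, for a suitable choice of deterministic signs,
\[
\Lambda^{-p}J(s)=\sum_j\E\Big[\xi_j\big\langle T(WBu_j),x_j^{\otimes(p-1)}\big\rangle\Big]=\sum_{i=1}^d\E\Big\langle T(WBe_i),\sum_j\xi_j\scal{u_j}{e_i}\,x_j^{\otimes(p-1)}\Big\rangle,
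\]
where $(e_i)$ is the standard basis. The Cauchy--Schwarz inequality and Lemma \ref{lem:stein} give
\[
\Lambda^{-2p}J(s)^2\le\lambda^{p-1}\tr(W^2e^{-sW})\;\E\Big|\sum_j\xi_j\,u_j\otimes x_j^{\otimes(p-1)}\Big|^2.
\]
The last tensor is the image of $\sum_j\xi_j\,u_j\otimes u_j\otimes\theta_j^{\otimes(p-2)}$ under the contraction $I\otimes B\otimes(B^2)^{\otimes(p-2)}$. By \eqref{eq:orth}, its mean square is at most $D(s)+\e^{p-2}\E|\Phi|^2$. It remains to apply Lemma \ref{lem:absorb} and the inequality $2\lambda\Lambda^2\e^{p-2}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have
\[
\int_0^\infty\tr(W^2e^{-sW})\,\dd s=\tr W=2N,\qquad\int_0^\infty2D(s)\,\dd s=Rd,
\]
and
\[
\int_0^\infty2\tr(\rho^2e^{-2sW})\,\dd s=\tr(\rho^2W^{-1})\le\tr\rho=N.
\]
Lemma \ref{lem:speed} and the Cauchy--Schwarz inequality in $s$ therefore yield
\[
\int_0^\infty J(s)\,\dd s\le\lambda^{(p-1)/2}\Lambda^p\sqrt{2N\,(Rd+\e^{p-2}N)}.
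\]
Combining this with \eqref{eq:path} and dividing by $N$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK26} Balasubramanian, K., Kasiviswanathan, S., A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures, arXiv:2610.07728.

\bibitem{Bi26} Bizeul, P., Optimal $MM^*$ bounds for convex bodies, arXiv:2607.29458.

\bibitem{BKL26} Bizeul, P., Klartag, B., Lehec, J., Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{BL97} Bobkov, S., Ledoux, M., Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Related Fields 107 (1997), 383--400.

\bibitem{CFP19} Courtade, T., Fathi, M., Pananjady, A., Existence of Stein kernels under a spectral gap, and discrepancy bounds, Ann. Inst. Henri Poincar\'e Probab. Stat. 55 (2019), 777--790.

\bibitem{EK08} Eldan, R., Klartag, B., Pointwise estimates for marginals of convex bodies, J. Funct. Anal. 254 (2008), 2275--2293.

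\bibitem{F21} Fathi, M., Higher-order Stein kernels for Gaussian approximation, Studia Math. 256 (2021), 241--258.

\bibitem{Gl89} Gluskin, E. D., Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989), 85--96.

\bibitem{G68} Gold, R., Maximal recursive sequences with 3-valued recursive cross-correlation functions, IEEE Trans. Inform. Theory 14 (1968), 154--156.

\bibitem{HSS11} Haeupler, B., Saha, B., Srinivasan, A., New constructive aspects of the Lov\'asz local lemma, J. ACM 58 (2011), Art. 28.

\bibitem{JMN26} Jakimiuk, J., Murawski, D., Nayar, P., Lower bounds on non-central sections of isotropic convex bodies, arXiv:2606.26318.

\bibitem{K07} Klartag, B., A central limit theorem for convex sets, Invent. Math. 168 (2007), 91--131.

\bibitem{K09} Klartag, B., A Berry--Esseen type inequality for convex bodies with an unconditional basis, Probab. Theory Related Fields 145 (2009), 1--33.

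\bibitem{K26} Klartag, B., Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately Gaussian marginals, arXiv:2610.16740.

\bibitem{KL25} Klartag, B., Lehec, J., Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025), 1147--1168.

\bibitem{MM07} Meckes, E., Meckes, M., The central limit problem for random vectors with symmetries, J. Theoret. Probab. 20 (2007), 697--720.

\bibitem{MTW26} Melbourne, J., Tkocz, T., Wyczesany, K., A R\'enyi entropy interpretation of anti-concentration and noncentral sections of convex bodies, Commun. Contemp. Math. 28 (2026), Paper No. 2550033.

\bibitem{S67} \v{S}id\'ak, Z., Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.

\bibitem{So07} Sodin, S., Tail-sensitive Gaussian asymptotics for marginals of concentrated measures in high dimension, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1910, Springer, 2007, 271--295.

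\bibitem{SZ26} Song, Z., Zhang, X., An $O(1)$ bound for the KLS constant, arXiv:2610.01447v2.

\end{thebibliography}
\end{document}
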